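# Higher-Order Sensitivities of EWMA Control Charts with Uniform Random Numbers as Inputs: Unbiased Estimators and a Fractal Set of Singular Control Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times the in-control average run length (ARL) of an exponentially weighted moving average chart can be differentiated in its control limits. The observations are assumed to have a density that is smooth and positive on $[-1,1]$ and zero elsewhere. We give unbiased estimators, with all moments finite, for every derivative below an explicit order, and we compute the singular term at that order. For symmetric limits $\pm h$ and smoothing constant $\alpha$, the singular set in the range $h<\min\{1,\alpha/(1-\alpha)\}$ does not depend on the density. It is a null set of positive Hausdorff dimension, described by a tent map, and it begins with a period-doubling cascade. If $\alpha<1/2$ is not an algebraic integer, in particular if it is rational, the ARL is $C^\infty$ on no subinterval of $(\alpha/(1-\alpha),1)$. Some arithmetic condition is necessary: for uniform observations and $\alpha=(3-\sqrt5)/2$, the ARL is analytic on an open set of full measure in $(0,1)$.

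*Key words:* simulation; stochastic derivative estimation; generalized likelihood ratio method; average run length; tent map.

## 1. Introduction

Control limits are chosen through their effect on the average run length (ARL), so its derivatives matter in chart design. Fu and Hu (1999) estimate first derivatives by smoothed perturbation analysis, and Shu et al. (2014) compute them from integral equations. The generalized likelihood ratio (GLR) method of Peng et al. (2018) treats such discontinuous performances when the input densities are smooth. Peng et al. (2020) extend it to uniform random numbers by adding surface terms, in which one random number is set to 0 or 1; see also Ren and Fu (2025). They apply the extension to an exponentially weighted moving average (EWMA) chart with uniform observations.

A surface term is itself a discontinuous performance of the chart, so one can try to differentiate it again. How many times can this be done? Every repetition sets one more input to an extreme value. The answer therefore depends on the deterministic trajectories that the chart follows under extreme inputs.

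Bounded support is known to complicate the numerical solution of the ARL integral equation (Calzada and Scariano, 2003; Knoth, 2005, 2021). For a one-sided chart with exponential observations, whose density has one jump, the ARL is a power series in the limit (Polunchenko et al., 2013). For uniform innovations and one fixed barrier, Alsmeyer et al. (2023) compute autoregressive survival probabilities, and note that the formulas change at generalized Fibonacci values of the autoregressive coefficient. The closest idea to ours is due to Vysotsky and Wachtel (2023). For innovations $\pm1$, they use the time-reversed expanding map to show that the survival exponent is a singular function of that coefficient. To our knowledge, the higher-order regularity of the ARL in the control limits has not been determined for a density with two jumps.

We first derive a recursion with a likelihood ratio term and surface terms. It gives unbiased estimators of all derivatives below an order $\kappa$, which is read off from the extreme trajectories. We then compute the singular term of order $\kappa$. For symmetric charts, this locates the singularities at every narrow limit, and shows that they are dense among wide limits unless the smoothing constant is an algebraic integer. At the golden ratio, with uniform observations, the surface terms cancel and the density statement fails.

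The combinatorics that appears is classical. Period doubling and the Thue–Morse product belong to kneading theory (Milnor and Thurston, 1988) and to the theory of unique expansions in noninteger bases (Allouche and Cosnard, 2001; Glendinning and Sidorov, 2001; Allouche et al., 2009). The three-step cancellation at the golden ratio occurs in the signed Bernoulli convolutions of Chen and Hu (2018). Our contribution is to show that these structures govern the smoothness of the ARL.

Section 2 describes the model, and Section 3 gives the estimators and the singular term. Section 4 determines singular sets, Section 5 works out examples, and Section 6 concludes. Proofs are in Appendix A.

## 2. Problem Formulation

Fix $\alpha\in(0,1)$, and put $\rho=1-\alpha$ and $\beta=1/\rho$. Let $Z_n=F^{-1}(U_n)$, where the $U_n$ are i.i.d. uniform on $(0,1)$. The chart and its run length are

$$Y_n=\rho Y_{n-1}+\alpha Z_n,\qquad N=\min\{n\ge1:Y_n\notin I\},\qquad I=(a,b).$$

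The limits $\theta=(a,b)$ satisfy $a<0<b<1$. We write $\partial=\{a,b\}$, $\sigma_a=-1$ and $\sigma_b=1$. The following condition is assumed throughout.

**(A.1)** The density of $Z_n$ is $C^\infty$ and strictly positive on the closed interval $[-1,1]$, and is zero outside it.

Uniform and truncated normal observations satisfy (A.1). Let $\ell(x)=\mathbb E_x[N]$ be the ARL from $Y_0=x\in\mathbb R$. We study the in-control ARL $L(\theta)=\ell(0)$. A long enough run of inputs above $(1+b)/2$ stops the chart. Hence, locally uniformly in $\theta$,

$$\sup_x\mathbb P_x(N>n)\le C\gamma^n\quad\text{for some }\gamma<1.\tag{1}$$

Setting a random number to 0 or 1 moves the chart by one of two maps. These maps and their inverses are

$$S_\epsilon x=\rho x+\epsilon\alpha,\qquad T_\epsilon y=\beta(y-\epsilon\alpha),\qquad\epsilon=\pm1.$$

A *surface path* of length $k\ge1$ is a sequence $z_0,\dots,z_k$ with $z_n=S_{\epsilon_n}z_{n-1}$ and $z_1,\dots,z_{k-1}\in I$. Let $d(x,y)$ be the least length of a surface path from $x$ to $y$, or $\infty$ if there is none. When an argument is $\partial$, we minimize over the two limits.

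A *resonance* is a surface path that ends at a limit and starts at 0 or at a limit. Its *order* is its length in the first case, and its length plus one in the second. The least order is

$$\kappa(\theta)=\min\{d(0,\partial),\ d(\partial,\partial)+1\}.$$

A given sign sequence and pair of endpoints impose a nontrivial linear equation on $\theta$. Thus $\kappa=\infty$ off countably many lines, and at all but countably many symmetric limits.

## 3. An Iterated Generalized Likelihood Ratio Method

### 3.1. General Theory

Let $q$ be the density of $\alpha Z_1$, and put $p_i(x,y)=q^{(i)}(y-\rho x)\mathbf 1\{|y-\rho x|<\alpha\}$. For $i,j\ge0$, define

$$H_{ij}(x,y)=\mathbb E_x\Big[\frac{q^{(i)}(\alpha Z_1)}{q(\alpha Z_1)}\sum_{n=1}^{N-1}p_j(Y_n,y)\Big],\qquad G_{ij}=p_{i+j}+H_{ij}.\tag{2}$$

The kernel $G=G_{00}$ is the occupation density of the chart. When $j=0$, we also allow a symbol $y=*$ with $p_0(x,*)=1$, so that $G(x,*)=\ell(x)$.

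**Lemma 1.** *Each $H_{ij}$ is locally Lipschitz in $(x,y,a,b)$. The following identities hold wherever the indicators on the right, including those inside the kernels $p$, are locally constant:*

$$\partial_yH_{ij}=H_{i,j+1}-\beta\sum_\epsilon\epsilon\,q^{(j)}(\epsilon\alpha)\,\mathbf 1_I(T_\epsilon y)\,G_{i0}(x,T_\epsilon y),\tag{3}$$

$$\partial_xH_{ij}=-\rho H_{i+1,j}+\rho\sum_\epsilon\epsilon\,q^{(i)}(\epsilon\alpha)\,\mathbf 1_I(S_\epsilon x)\,G_{0j}(S_\epsilon x,y),\tag{4}$$

$$\partial_cH_{ij}=\sigma_c\,G_{i0}(x,c)\,G_{0j}(c,y),\qquad c\in\partial.\tag{5}$$

*For $y=*$, the variable $y$ and identity (3) are omitted.*

Identities (3) and (4) have the structure of the GLR formula: one likelihood ratio term and two surface terms. Identity (5) is the variational formula for a Fredholm resolvent (Bellman, 1957).

**Theorem 1.** *Assume (A.1) and let $0\le m<\kappa(\theta)$. Then $L$ is $C^m$ near $\theta$. Applying (3)–(5) $m$ times expresses each partial derivative of order $m$ as a polynomial of degree at most $m+1$ in finitely many values $H_{ij}(x,y)$.*

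*Take $m+1$ independent streams of uniform random numbers. In each monomial, replace the $r$th factor by the random variable in (2), computed from the $r$th stream. The resulting estimator is unbiased and has finite moments of all orders.*

**Remark 1.** For $m=1$ we recover the product form $\partial_bL=G(0,b)\ell(b)$, familiar from smoothed perturbation analysis. For uniform observations and $\kappa\ge3$, the next step is

$$\partial_b^2L=2G(0,b)G(b,b)\ell(b)+\frac1{2\alpha}\sum_\epsilon\epsilon\big[\rho\,G(0,b)\mathbf 1_I(S_\epsilon b)\ell(S_\epsilon b)-\beta\,\ell(b)\mathbf 1_I(T_\epsilon b)G(0,T_\epsilon b)\big].$$

No randomized horizon is needed at any order.

### 3.2. The Singular Term

Let $w_\epsilon=-\epsilon q(\epsilon\alpha)$ be the jump of $q$ at $\epsilon\alpha$. Let $W_k(x,y)$ be the sum of $w_{\epsilon_1}\cdots w_{\epsilon_k}$ over the surface paths of length $k$ from $x$ to $y$, with $W_0=0$. Put

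$$B_k=\beta^{k(k-1)/2},\qquad e_k(t)=\frac{\operatorname{sgn}(t)\,t^k}{2\,k!}.$$

The $k$th derivative of $e_k$ has a unit jump at 0.

**Theorem 2.** *Assume (A.1) and $\kappa=\kappa(\theta)<\infty$. There is a polynomial $Q$ such that, as $\delta=(\delta_a,\delta_b)\to0$,*

$$\begin{aligned}L(\theta+\delta)={}&Q(\delta)+B_\kappa\sum_{c\in\partial}\sigma_cW_\kappa(0,c)\,\ell(c)\,e_\kappa(\delta_c)\\&-B_\kappa\sum_{c,c'\in\partial}\sigma_c\sigma_{c'}\,G(0,c)\,W_{\kappa-1}(c,c')\,\ell(c')\,e_\kappa(\delta_{c'}-\rho^{\kappa-1}\delta_c)+o(|\delta|^\kappa).\end{aligned}\tag{6}$$

A function of one variable has a *breakpoint of order $k$* at a point if it is $C^{k-1}$ nearby and has no $k$th derivative there. Write $\mathcal L(h)=L(-h,h)$ for $0<h<1$.

**Corollary 1.** *Let $\kappa=\kappa(\theta)<\infty$.*

*(i) If $\theta=(-h,h)$ and exactly one resonance of order $\kappa$ ends at $h$, then $h$ is a breakpoint of $\mathcal L$ of order $\kappa$.*

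*(ii) If there is exactly one resonance of order $\kappa$, and it runs from $0$ or $b$ to $b$, then $b$ is a breakpoint of $L(a,\cdot)$ of order $\kappa$.*

In these cases Theorem 1 estimates every derivative that exists in the stated direction.

## 4. Applications

Let $\Sigma$ be the set of $h\in(0,1)$ having no neighborhood on which $\mathcal L$ is $C^\infty$. Define the tent map and a threshold by

$$\tau(t)=|t-\alpha|/\rho,\qquad h_*=\min\{1,\alpha/\rho\}.$$

Given $h$, let $k$ be the first $n\ge1$ with $\tau^n(h)\notin(0,h)$. We call $h$

- *terminal of length $k$* if $\tau^k(h)=0$;
- *periodic of length $k$* if $\tau^k(h)=h$;
- *escaping* if $\tau^k(h)>h$;
- *trapped* if there is no such $k$.

### 4.1. Narrow Control Limits

Put $\Pi_m=\prod_{j=0}^{m-1}(1-\rho^{2^j})$, and let $\Pi=\lim_m\Pi_m$ be the Thue–Morse product.

**Theorem 3.** *Assume (A.1).*

*(a) Let $h<h_*$. If $h$ is terminal of length $k$, it is a breakpoint of order $k$. If it is periodic of length $k$, it is a breakpoint of order $k+1$. Otherwise $\mathcal L$ has derivatives of all orders at $h$. The set $\Sigma\cap(0,h_*)$ consists exactly of the non-escaping limits in $(0,h_*)$, and has Lebesgue measure zero.*

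*(b) If $\alpha\ge1/2$, then $h_*=1$ and $\Sigma$ has Hausdorff dimension $\log2/\log\beta$.*

*(c) For every $\alpha$, let $h_\infty=\alpha\beta(1-\Pi)<h_*$. The points of $\Sigma$ below $h_\infty$ are exactly the breakpoints*

$$\alpha\beta\Big(1-\frac{\Pi_m}{1+\rho^{2^m}}\Big)\ \text{ of order }2^m+1\ \ (m\ge0),\qquad\alpha\beta(1-\Pi_m)\ \text{ of order }2^m-1\ \ (m\ge1).$$

*In every neighborhood of $h_\infty$, the set $\Sigma$ has positive Hausdorff dimension.*

**Remark 2.** Suppose $h<h_*$ is periodic of length 3. A continuous interval map with a 3-cycle has cycles of all periods (Li and Yorke, 1975). Apply this to $\min\{\tau,h\}$ on $[0,h]$. The largest point of each cycle is a periodic limit, so $(0,h]$ contains breakpoints of every order at least 2.

### 4.2. Wide Control Limits

For $\alpha<1/2$, the range $(\alpha/\rho,1)$ remains. With uniform observations, it always contains the usual three-sigma limit $\sqrt{3\alpha/(2-\alpha)}$. We use the following condition, which holds for all rational and all transcendental $\alpha\in(0,1)$.

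**(A.2)** The constant $\alpha$ is not a root of a monic polynomial with integer coefficients.

**Theorem 4.** *Assume (A.1), (A.2) and $\alpha<1/2$. Terminal limits are dense in $(\alpha/\rho,1)$. Each one of length $k$ in this range is a breakpoint of order $k$, both of $\mathcal L$ and of the one-sided ARL $L(-1,\cdot)$. Hence neither function is $C^\infty$ on any subinterval of $(\alpha/\rho,1)$.*

So $\mathcal L$ is nowhere analytic on this range. By Theorem 1, it nevertheless has derivatives of all orders, each with an unbiased estimator, outside a countable set.

### 4.3. Uniform Observations

**Theorem 5.** *Let the observations be uniform on $[-1,1]$.*

*(a) For every $\alpha$, the function $\mathcal L$ is real analytic on $(0,h_*)\setminus\Sigma$.*

*(b) If $\alpha=(3-\sqrt5)/2$, so that $\beta$ is the golden ratio, then $\mathcal L$ is real analytic on an open subset of $(0,1)$ of full measure.*

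Since $(3-\sqrt5)/2<1/2$, condition (A.2) cannot be dropped from Theorem 4.

## 5. Worked Examples

The examples are exact calculations. They use uniform observations and $\alpha=1/2$, the in-control model in the experiment of Peng et al. (2020).

**Example 1. Symmetric Limits.** The first singularities are listed below.

| $h$ | 1/3 | 1/2 | 3/5 | 5/8 | 11/17 | 83/128 | 167/257 |
|---|---|---|---|---|---|---|---|
| Order | 2 | 1 | 3 | 3 | 5 | 7 | 9 |

They accumulate at $h_\infty=0.64981\ldots$, and the whole set $\Sigma$ has measure zero and dimension one. At $h=1/2$ even the first derivative fails to exist.

For $h\le1/3$ the run length is geometric, and $\mathcal L(h)=1/(1-2h)$. At $h=1/3$ we have $G(0,\pm h)=\ell(\pm h)=3$, so the singular term in (6) is $-81e_2(\delta)$.

This can be checked directly. At $h=1/3+\delta$, a pair of consecutive states cannot lie in two corner triangles of $I^2$, each of area $(3\delta/2)^2$. To leading order, this lowers the ARL by $3\cdot3\cdot2(3\delta/2)^2=81\delta^2/2$.

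**Example 2. The Upper Limit Alone.** Fix the lower limit at $-1$. As shown in the proof of Theorem 4, only resonances from 0 or $b$ to $b$ matter. In the coordinate $t=(1+y)/2$, such a path read backward is an orbit of $t\mapsto2t\bmod1$, so there is at most one.

If $(1+b)/2$ is the largest point of a cycle of period $k\ge2$, then $b$ is a breakpoint of order $k+1$. For instance, the third derivative fails at $b=1/3$, and the fourth fails at $b=1/7$ and $b=5/7$.

## 6. Conclusions

Under (A.1), the surface terms for the EWMA chart can be iterated until an extreme trajectory joins the starting value or a limit to a limit. For symmetric limits, we have determined the singular set of the in-control ARL for every $\alpha\ge1/2$ and for every $\alpha$ that is not an algebraic integer. The case left open is that of wide limits with an algebraic integer $\alpha<1/2$, where Theorem 5 shows that cancellations can change the answer. Charts with a random change point are not treated here.

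## References

Allouche, J.-P., M. Clarke, N. Sidorov. 2009. Periodic unique beta-expansions: The Sharkovskiĭ ordering. *Ergodic Theory and Dynamical Systems* **29** 1055–1074.

Allouche, J.-P., M. Cosnard. 2001. Non-integer bases, iteration of continuous real maps, and an arithmetic self-similar set. *Acta Mathematica Hungarica* **91** 325–332.

Alsmeyer, G., A. Bostan, K. Raschel, T. Simon. 2023. Persistence for a class of order-one autoregressive processes and Mallows–Riordan polynomials. *Advances in Applied Mathematics* **150**. arXiv:2112.03016.

Bellman, R. 1957. Functional equations in the theory of dynamic programming VII. *Proceedings of the American Mathematical Society* **8** 435–440.

Calzada, M. E., S. M. Scariano. 2003. Reconciling the integral equation and Markov chain approaches for computing EWMA average run lengths. *Communications in Statistics – Simulation and Computation* **32** 591–604.

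Chen, X., T.-Y. Hu. 2018. Asymptotics of signed Bernoulli convolutions scaled by multinacci numbers. arXiv:1710.01780.

DeVore, R. A., G. G. Lorentz. 1993. *Constructive Approximation*. Springer.

Fu, M. C., J.-Q. Hu. 1999. Efficient design and sensitivity analysis of control charts using Monte Carlo simulation. *Management Science* **45** 395–413.

Glendinning, P., N. Sidorov. 2001. Unique representations of real numbers in non-integer bases. *Mathematical Research Letters* **8** 535–543.

Hutchinson, J. E. 1981. Fractals and self similarity. *Indiana University Mathematics Journal* **30** 713–747.

Knoth, S. 2005. Accurate ARL computation for EWMA-$S^2$ control charts. *Statistics and Computing* **15** 341–352.

Knoth, S. 2021. On the calculation of the ARL for beta EWMA control charts. *Frontiers in Statistical Quality Control 13*. Springer.

Li, T.-Y., J. A. Yorke. 1975. Period three implies chaos. *American Mathematical Monthly* **82** 985–992.

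Milnor, J., W. Thurston. 1988. On iterated maps of the interval. *Lecture Notes in Mathematics* **1342** 465–563.

Peng, Y., M. C. Fu, J.-Q. Hu, B. Heidergott. 2018. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research* **66** 487–499.

Peng, Y., M. C. Fu, J. Hu, P. L'Ecuyer, B. Tuffin. 2020. Generalized likelihood ratio method for stochastic models with uniform random numbers as inputs. Preprint.

Polunchenko, A. S., G. Sokolov, A. G. Tartakovsky. 2013. Optimal design and analysis of the exponentially weighted moving average chart for exponential data. arXiv:1307.7126.

Ren, X., M. C. Fu. 2025. Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. arXiv:2504.19366.

Shu, L., W. Huang, W. Jiang. 2014. A novel gradient approach for optimal design and sensitivity analysis of EWMA control charts. *Naval Research Logistics* **61** 223–237.

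Vysotsky, V., V. Wachtel. 2023. Persistence of AR(1) sequences with Rademacher innovations and linear mod 1 transforms. arXiv:2305.10038.

## Appendix A: Proofs

### Proof of Lemma 1

Expanding (2) gives

$$H_{ij}(x,y)=\sum_{n\ge1}\int_{I^n}p_i(x,z_1)p_0(z_1,z_2)\cdots p_0(z_{n-1},z_n)p_j(z_n,y)\,dz.$$

By (1), the series converges absolutely and is bounded, locally uniformly in $\theta$. Isolating the last or the first variable gives

$$H_{ij}=\int_{T_+y}^{T_-y}\mathbf 1_I(z)G_{i0}(x,z)q^{(j)}(y-\rho z)\,dz=\int_{S_-x}^{S_+x}q^{(i)}(z-\rho x)\mathbf 1_I(z)G_{0j}(z,y)\,dz.$$

Let bars refer to a second interval $\bar I$, and put $\Delta=\mathbf 1_{\bar I}-\mathbf 1_I$. Telescoping the products of indicators gives

$$\bar H_{ij}(x,y)-H_{ij}(x,y)=\int G_{i0}(x,z)\Delta(z)\bar G_{0j}(z,y)\,dz.\tag{7}$$

These three formulas show that $H_{ij}$ is locally Lipschitz. Their integrands are therefore continuous away from the jumps of the indicators, and differentiation gives (3)–(5). □

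### Proof of Theorem 1

With $d(\cdot,*)=\infty$, define

$$\kappa(x,y)=\min\{d(x,y)-1,\ d(x,\partial),\ d(\partial,y),\ d(\partial,\partial)+1\}.$$

Then $\kappa(0,*)=\kappa(\theta)$. The new pairs of arguments in (3)–(5) are $(x,T_\epsilon y)$ with $T_\epsilon y\in I$, $(S_\epsilon x,y)$ with $S_\epsilon x\in I$, $(x,c)$ and $(c,y)$. Each such pair $(x',y')$ satisfies

$$\kappa(x',y')\ge\kappa(x,y)-1.\tag{8}$$

For the first two, this follows by extending paths by one step. For the third, $\kappa(x,c)\ge\min\{d(x,\partial)-1,d(\partial,\partial)\}$, and the fourth is symmetric.

**Lemma 2.** *If $0\le m<\kappa(x,y)$, then every $p_i$ is smooth near $(x,y)$ and every $H_{ij}$ is $C^m$ near $(x,y,a,b)$.*

*Proof.* The first claim holds because $d(x,y)\ge2$. For $m=0$, the second is Lemma 1.

Let $m\ge1$. Then $d(x,\partial),d(\partial,y)\ge2$, so the factors $\mathbf 1_I$ in (3) and (4) are locally constant. By (8) and induction, the right sides of (3)–(5) are $C^{m-1}$ nearby, and the identities hold there. Hence $H_{ij}$ is $C^m$. □

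In particular, $L=1+H_{00}(0,*)$ is $C^m$ for $m<\kappa(\theta)$. Differentiate it repeatedly by the chain rule and (3)–(5). After $r\le m$ steps we have a polynomial of degree at most $r+1$ in terms $H_{ij}(x,y)$, with explicit smooth coefficients. The arguments are affine in $\theta$, and by (8) they satisfy $\kappa(x,y)\ge\kappa(\theta)-r$. This is at least 2 for $r<m$, so every step is valid.

The factors of each estimated monomial are independent and unbiased. Each is bounded by a constant times a run length, so (1) gives all moments. □

### Proof of Theorem 2

Fix the limits. Write $\phi\simeq_m\psi$ if $\phi-\psi$ agrees a.e. with a $C^m$ function near the origin.

**Lemma 3.** *Let $m\ge0$.*

*(i) Suppose $\kappa(x,y)\ge m$, and also $d(x,\partial)\ge2$ if $m\ge1$. Then*

$$G(x,y+t)\simeq_mB_{m+1}\Big[W_{m+1}(x,y)-\sum_c\sigma_cG(x,c)W_m(c,y)\Big]e_m(t).$$

*(ii) If $\kappa(x,*)\ge m$, then*

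$$\ell(x+s)\simeq_mB_m\sum_c\sigma_cW_m(x,c)\ell(c)\,e_m(-\rho^ms).$$

*(iii) If $\kappa(x,y)\ge m$ and $d(x,\partial),d(\partial,y)>m$, then, jointly in $(s,t)$,*

$$G(x+s,y+t)\simeq_mB_{m+1}W_{m+1}(x,y)\,e_m(t-\rho^{m+1}s).$$

*Proof.* For $m=0$, the claims hold because $H_{00}$ is continuous and $q$ has jumps $w_\epsilon$.

Let $m\ge1$. Both sides of each claim are Lipschitz near the origin, so it suffices to compare first derivatives modulo $C^{m-1}$. By Lemma 2, the terms $H_{01}$ in (3) and $H_{10}$ in (4) can be dropped. We use $B_{m+1}=\beta^mB_m$, $e_m'=e_{m-1}$, and, for $k\ge1$,

$$W_{k+1}(x,y)=\sum_\epsilon w_\epsilon\mathbf 1_I(T_\epsilon y)W_k(x,T_\epsilon y)=\sum_\epsilon w_\epsilon\mathbf 1_I(S_\epsilon x)W_k(S_\epsilon x,y).\tag{9}$$

By extension of paths, as in (8), the hypotheses pass to the new pairs with $m-1$ in place of $m$.

(i) By (3), the derivative is equivalent to

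$$\beta\sum_\epsilon w_\epsilon\mathbf 1_I(T_\epsilon y+\beta t)\,G(x,T_\epsilon y+\beta t).$$

For $T_\epsilon y\in I$, apply induction and $e_{m-1}(\beta t)=\beta^{m-1}e_{m-1}(t)$, and sum by (9). This proves the claim for $m\ge2$, and gives the $W_2$ term for $m=1$. The case $T_\epsilon y=c\in\partial$ occurs only for $m=1$. There $G(x,\cdot)$ is continuous at $c$, and the contribution is $-\beta w_\epsilon\sigma_cG(x,c)e_0(t)$, which gives the remaining term.

(ii) By (4), the derivative is equivalent to $-\rho\sum_\epsilon w_\epsilon(\mathbf 1_I\ell)(S_\epsilon x+\rho s)$. For $m=1$, only the terms with $S_\epsilon x=c$ are discontinuous, and $(\mathbf 1_I\ell)(c+\rho s)\simeq_0\sigma_c\ell(c)e_0(-\rho s)$. For $m\ge2$, use induction and (9). In both cases we get

$$-\rho B_{m-1}\sum_c\sigma_cW_m(x,c)\ell(c)e_{m-1}(-\rho^ms).$$

This is the required derivative, because $\rho B_{m-1}=\rho^mB_m$.

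(iii) Neither $S_\epsilon x$ nor $T_\epsilon y$ is a limit. By induction and (9), the derivatives in $t$ and $s$ are equivalent to $W_{m+1}(x,y)e_{m-1}(t-\rho^{m+1}s)$ multiplied by $\beta^mB_m$ and $-\rho B_m$, respectively. These factors equal $B_{m+1}$ and $-\rho^{m+1}B_{m+1}$. □

Now let $\bar I$ have limits $\theta+\delta$. Iterating (7) gives

$$L(\theta+\delta)=L(\theta)+\sum_{r=1}^\kappa D_r+O(|\delta|^{\kappa+1}),$$

$$D_r=\int G(0,z_1)\Delta(z_1)G(z_1,z_2)\cdots\Delta(z_r)\ell(z_r)\,dz.$$

Here $\int\Delta\phi=\sum_c\sigma_c\int_0^{\delta_c}\phi(c+t)\,dt$. Put $k=\kappa-1$ and

$$M_{cc'}=B_\kappa\sigma_c\sigma_{c'}G(0,c)W_k(c,c')\ell(c').$$

We have $\kappa(0,c),\kappa(c,*)\ge k$, $\kappa(c,c')\ge k-1$ and $d(\partial,\partial)\ge k$. Below, $\equiv$ denotes equality up to a polynomial and $o(|\delta|^\kappa)$.

For $3\le r\le\kappa$, Lemma 2 shows that all kernels in $D_r$ are $C^{\kappa-3}$ near the limits. Taylor expansion to order $\kappa-r$ gives $D_r\equiv0$.

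For $D_1$, multiply the expansions in Lemma 3(i) and (ii), with $m=k$, and integrate. Since $\int_0^\delta e_k(-\rho^kt)\,dt=-\beta^ke_\kappa(-\rho^k\delta)$,

$$D_1\equiv B_\kappa\sum_c\sigma_cW_\kappa(0,c)\ell(c)e_\kappa(\delta_c)-\sum_{c,c'}M_{cc'}\big[e_\kappa(\delta_{c'})+e_\kappa(-\rho^k\delta_c)\big].$$

If $\kappa=1$, then $M_{cc'}=0$ and this is (6). Otherwise, the outer factors of $D_2$ are $C^{k-1}$. Lemma 3(iii), with $m=k-1$, shows that the middle factor has singular part $B_kW_k(c,c')e_{k-1}(t-\rho^ks)$. Integrating in $s$ and $t$ gives

$$D_2\equiv-\sum_{c,c'}M_{cc'}\big[e_\kappa(\delta_{c'}-\rho^k\delta_c)-e_\kappa(\delta_{c'})-e_\kappa(-\rho^k\delta_c)\big].$$

Adding $D_1$ and $D_2$ proves (6). □

### Proof of Corollary 1

First, $G(0,c)>0$ for a limit $c$ with $|c|<1$. For large $n$, the constant input $c/(1-\rho^n)\in(-1,1)$ leads monotonically from 0 to $c$ in $n$ steps. The corresponding integrand is positive near this trajectory. Also $\ell\ge1$.

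In case (ii), set $\delta_a=0$. The singular part of (6) is then a nonzero multiple of $e_\kappa(\delta_b)$.

In case (i), set $(\delta_a,\delta_b)=(-t,t)$. The resonance and its reflection each contribute a nonzero multiple of $e_\kappa(t)$. Reflection reverses the sign of every $w_\epsilon$ and every $\sigma_c$, and each term of (6) has $\kappa+1$ such factors. Since $e_\kappa(-t)=(-1)^{\kappa+1}e_\kappa(t)$, the two contributions have the same sign.

A nonzero multiple of $e_\kappa(t)$ is not a polynomial plus $o(|t|^\kappa)$. By Taylor's theorem, the $\kappa$th derivative does not exist. Theorem 1 gives $C^{\kappa-1}$ regularity. □

### Two Lemmas on Expanding Orbits

**Lemma 4.** *Every open interval $J\subset(0,1)$ containing a trapped limit contains a terminal or periodic limit.*

*Proof.* Suppose not. We show by induction that $0<\tau^n(h)<h$ on $J$ for all $n\ge1$. If this holds at earlier times, then $\tau^n(h)\notin\{0,h\}$ on $J$. The inequalities hold at the trapped limit, so they hold on $J$ by continuity.

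It follows that no iterate equals $\alpha$ on $J$. Hence $\tau^n$ is affine on $J$ with slope $\pm\beta^n$, which contradicts its boundedness as $n\to\infty$. □

Fix $C,\eta>0$ and $0<\lambda<1$. A *piece of depth $n$* is an interval $J$ together with a function $y(h)=\beta^nh+\text{const}$ such that $|y|\le C$ on $J$.

**Lemma 5.** *Consider a rooted tree of pieces. Suppose the children of a piece $(J,y)$ of depth $n$ occupy disjoint subintervals of $J$, each inside $\{y\ge\eta\}$ or $\{y\le-\eta\}$. Suppose also that, on each of these two sides, their depths $n'$ satisfy $\sum\rho^{n'-n}\le\lambda$. Then the total length of the $r$th generation tends to zero.*

*Proof.* Give a piece the mass $|J|+\eta\rho^n$, which is at most $(2C+\eta)\rho^n$. If its children lie on one side, their total mass is at most $|J|+\lambda\eta\rho^n$. If they lie on both sides, they omit an interval of length $2\eta\rho^n$, so their total mass is at most $|J|-2\eta\rho^n+2\lambda\eta\rho^n\le|J|$. Each generation thus loses at least the fraction $(1-\lambda)\eta/(2C+\eta)$ of its mass. □

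### Proof of Theorem 3

**(a)** Let $h<h_*$. If $|T_\epsilon y|\le h$, then $|y-\epsilon\alpha|\le\rho h<\alpha$. Hence $y\ne0$, $\epsilon=\operatorname{sgn}y$ and $|T_\epsilon y|=\tau(|y|)$. A resonance ending at $h$, read backward, must therefore follow

$$y_0=h,\qquad y_{n+1}=T_{\operatorname{sgn}y_n}y_n,\qquad|y_n|=\tau^n(h).\tag{10}$$

It cannot continue past 0 or $\pm h$. So exactly one resonance ends at $h$ if $h$ is terminal or periodic, and none does otherwise. The resonances ending at $-h$ are the reflections of these. Corollary 1 and Theorem 1 give the pointwise claims.

The escaping limits form an open set, so those below $h_*$ lie outside $\Sigma$. The set $\Sigma$ is relatively closed, so it contains the trapped limits below $h_*$ by Lemma 4. Since $\tau(0)>h$, the periodic and trapped limits below $h_*$ form the set

$$\Gamma=\{h\in(0,h_*):\tau^n(h)\le h\text{ for all }n\}.$$

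It differs from $\Sigma\cap(0,h_*)$ by the countable set of terminal limits.

To see that $\Gamma$ is null, fix a compact subinterval of $(0,h_*)$ and let $\eta$ be the minimum of $\alpha-\rho h$ on it. The pieces of depth $n$ are the intervals on which $|y_0|,\dots,|y_n|\le h$ and $y_0,\dots,y_{n-1}$ have fixed signs, with $y=y_n$. A child requires $|y_n|\ge\eta$, and there is at most one child on each side. Lemma 5 applies with $\lambda=\rho$.

**(b)** For a sign sequence $\epsilon$, let $\pi(\epsilon)=\alpha\sum_{n\ge0}\epsilon_n\rho^n$. By (10), $\Gamma$ lies in the range of $\pi$, which is covered by $2^n$ intervals of length $2\rho^n$. This gives the upper bound.

Since $\rho\le1/2$, the map $\pi$ is lexicographically nondecreasing, and $\epsilon_0\pi(\epsilon)\ge0$. Hence $\tau(|\pi(\epsilon)|)=|\pi(\epsilon_1,\epsilon_2,\dots)|$.

Fix $m\ge3$. Let $\epsilon$ consist of $m$ plus signs followed by arbitrary blocks of length $m$, each beginning with $(-,+)$. Every proper shift of $\epsilon$ begins with a run shorter than $m$. That shift and its negative therefore precede $\epsilon$, and so $\pi(\epsilon)\in\Gamma$.

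These points form an affine copy of a self-similar set with $2^{m-2}$ maps of ratio $\rho^m$, whose images of $(-1,1)$ are disjoint. Such a set has dimension $(1-2/m)\log2/\log\beta$ (Hutchinson, 1981). Let $m\to\infty$.

**(c)** We use period-doubling renormalization. Since $0<\Pi<1$ and $1-\Pi<\rho/\alpha$, we have $h_\infty<h_*$. For $h<h_*$, write $h=\alpha\beta(1-u)$, and put $V(v)=\beta|1-v|$. Then $\tau^{n-1}(h)=\alpha V^n(u)$. Whenever $\tau^{n-1}(h)\le h$,

$$\operatorname{sgn}(\tau^n(h)-h)=\operatorname{sgn}(u-V^n(u)).\tag{11}$$

Indeed, if $V^n(u)\le1$, the two differences are proportional. Otherwise both are negative, because $\tau^n(h)\le(h-\alpha)/\rho<h$.

Put $u_m=\Pi_m/(1+\rho^{2^m})$ and $u_{-1}=1$. For $m\ge1$ we have $u_{m-1}=\Pi_m/(1-\rho^{2^m})$, so $u_m$ decreases to $\Pi$. The map $V$ fixes $u_0=1/(1+\rho)$ and sends $[0,u_0]$ into $[u_0,\infty)$. Let a tilde denote replacement of $\rho$ by $\rho^2$. On $[0,1]$, $V^2$ coincides with

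$$\Lambda(v)=\beta^2|v-(1-\rho)|=(1-\rho)\tilde V\big(v/(1-\rho)\big).$$

We claim that, for every $\rho$, every $m\ge0$ and every $u\in[\Pi,u_{m-1})$,

$$V^n(u)>u\ \ (0<n<2^m),\qquad V^{2^m}(u)=\beta^{2^m}|u-\Pi_m|.\tag{12}$$

For $m=0,1$, this follows from the facts just listed. For $m\ge2$, we have $u/(1-\rho)\in[\tilde\Pi,\tilde u_{m-2})$. Induction gives $\Lambda^n(u)>u$ for $0<n<2^{m-1}$, and $\Lambda^{2^{m-1}}(u)=\beta^{2^m}|u-\Pi_m|$.

Moreover, $\Lambda(u_0)=u_0$, and $\Lambda(\Pi)=\beta^2(1-\rho)(1-\tilde\Pi)\le u_0$ because $1-\tilde\Pi\le\rho^2/(1-\rho^2)$. By convexity, $\Lambda\le u_0$ on $[\Pi,u_0]$. Thus $\Lambda^n(u)\in[u,u_0]$ for $n<2^{m-1}$. The even iterates of $V$ up to time $2^m$ are therefore iterates of $\Lambda$, and the odd ones are at least $u_0>u$. This proves (12).

Now let $u\in[u_m,u_{m-1})$. By (11) and (12), $\tau^n(h)<h$ for $0<n<2^m$, while $\tau^{2^m}(h)\ge h$, with equality only at $u=u_m$. Since $\tau(0)>h$, the orbit can vanish before time $2^m$ only at time $2^m-1$. This happens exactly when $m\ge1$ and $u=\Pi_m$. All other values of $u$ are escaping, so part (a) gives the stated list.

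Finally, by (11), $\Gamma$ corresponds to

$$K_\rho=\{u\in(0,1):u>1-\rho/(1-\rho),\ V^n(u)\ge u\text{ for all }n\}.$$

Orbits of points in $K_\rho$ stay below $1/(1-\rho)$. If $u\in(1-\rho)K_{\rho^2}$, it follows that $u\le\Lambda^n(u)<u_0$ for all $n$, and hence $V^n(u)\ge u$ for all $n$. Also $u>1-\rho-\rho^2/(1+\rho)>1-\rho/(1-\rho)$. So $(1-\rho)K_{\rho^2}\subset K_\rho$, and by iteration $\Pi_mK_{\rho^{2^m}}\subset K_\rho$. These sets shrink to $\Pi$. By part (b), they have positive dimension once $\rho^{2^m}\le1/2$. □

### Proof of Theorem 4

For $\alpha/\rho<h<1$, the map $\tau$ sends $[0,h]$ into $[0,h)$. Every such limit is thus terminal or trapped, and terminal limits are dense by Lemma 4.

Let $h$ be terminal of length $k$. Reversing (10) gives a resonance of order $k$ from 0 to $h$, so $h=\alpha\sum_{j<k}\epsilon_j\rho^j$. A different surface path from 0 to $h$ would give

$$\sum_{j<k}\epsilon_j\rho^j=\sum_{j<n}\epsilon_j'\rho^j.$$

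This is an integer polynomial equation with leading coefficient $\pm1$, after division by 2 if $n=k$. A path of length $n$ from $\pm h$ to $h$ would give

$$(1\mp\rho^n)\sum_{j<k}\epsilon_j\rho^j=\sum_{j<n}\epsilon_j'\rho^j,$$

whose leading term is $\pm\rho^{n+k-1}$. Either equation makes $\rho$, and hence $\alpha$, an algebraic integer. By (A.2), the resonance ending at $h$ is unique, and Corollary 1(i) applies.

For the one-sided chart, note that $L(a,b)=L(-1,b)$ for all $a\le-1$. Given $m$, choose $a$ with $\rho^ma<-1$. No surface path starting in $[a,b]$ ends at $a$, because $S_\epsilon z>a$ for $z\ge a$. No path of length at most $m$ leads from $a$ to $b$, because such paths stay negative. Hence every resonance of order at most $m$ runs from 0 or $b$ to $b$. Take $b=h$ and $m=k$, and apply Corollary 1(ii). □

### Proof of Theorem 5

Here $w_\epsilon=-\epsilon/(2\alpha)$. Write $[z]$ for the unit mass at $z$. For $c=\pm h$, define signed measures by

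$$\nu_0^c=[c],\qquad\mu_{k+1}^c=\sum_\epsilon w_\epsilon(T_\epsilon)_*\nu_k^c,\qquad\nu_{k+1}^c=\mathbf 1_I\,\mu_{k+1}^c.$$

**Lemma 6.** *Let $J\subset(0,1)$ be an open interval. Suppose that, for all $h\in J$ and $k\ge1$, the measure $\mu_k^h$ has no atom at $0$ or $\pm h$. Then $\mathcal L$ is analytic on $J$.*

*Proof.* By reflection, the hypothesis also holds for $\mu_k^{-h}$. By induction on $k$, the atoms of $\mu_k^c$ have constant masses and positions affine in $h$, and they do not cross 0 or $\pm h$ as $h$ ranges over $J$.

For a polynomial $R$, define

$$A_{k,c,R}(x,h)=\int R(x-z,h)\mathbf 1\{x>z\}\,\nu_k^c(dz).$$

Let $\mathcal A_n$ be the space of functions on $\{h\in J,\ |x|<h\}$ spanned by the polynomials in $(x,h)$ of degree at most $n$, and by the $A_{k,c,R}$ with $k\ge1$ and $\deg R\le n$. We claim that $\mathbb P_x(N>n)\in\mathcal A_n$. This is clear for $n=0$.

If $\phi\in\mathcal A_n$, then $\mathbf 1_I\phi$ equals, a.e. on $\mathbb R$, a finite sum of terms $A_{k,c,R}$ with $k\ge0$ and $\deg R\le n$. One term with $k=0$ starts the polynomial part at $-h$. Another cancels the polynomial that remains to the right of $h$.

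The transition operator sends a function with primitive $\Phi$ to $-\sum_\epsilon w_\epsilon\Phi(S_\epsilon x)$. Since $S_\epsilon x-z=\rho(x-T_\epsilon z)$, it sends $A_{k,c,R}$ to

$$\int R^+(x-z,h)\mathbf 1\{x>z\}\,\mu_{k+1}^c(dz),\qquad R^+(t,h)=-\int_0^{\rho t}R(s,h)\,ds.$$

For $x\in I$, atoms to the left of $I$ contribute a polynomial, atoms to the right contribute nothing, and the others give $A_{k+1,c,R^+}$. This proves the claim.

No atom crosses 0, so $\mathbb P_0(N>n)$ is a polynomial in $h\in J$ of degree at most $n$. Bernstein's inequality (DeVore and Lorentz, 1993, Chapter 4) states that a polynomial of degree at most $n$, bounded by $M$ on a segment, is bounded by $Mr^n$ inside the Bernstein ellipse of parameter $r>1$ for that segment. On a compact segment of $J$, use (1) and take $1<r<1/\gamma$. Then $\mathcal L=\sum_{n\ge0}\mathbb P_0(N>n)$ converges uniformly in a complex neighborhood of the segment. □

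**(a)** The open set $(0,h_*)\setminus\Sigma$ consists of escaping limits, which have no resonances. Lemma 6 applies.

**(b)** By part (a) and Theorem 3(a), it suffices to treat $h>h_*$. Measure states and limits in units of $\alpha$. Since $\beta^2=\beta+1$ and $\alpha=\rho^2$, we then have

$$T_\epsilon y=\beta(y-\epsilon),\qquad\beta<h<\beta^2,\qquad\beta(h-1)<h.$$

Exclude the countably many $h$ that some nonempty composition of the maps $T_\pm$ sends to 0 or $\pm h$. Write $\nu_k=\nu_k^h$. If $\nu_k=0$ at a remaining $h$, the same holds nearby, because coincidences between compositions of equal length do not depend on $h$. Lemma 6 then gives analyticity near $h$. So it suffices to show that, for almost every $h$, some $\nu_k$ vanishes.

Suppose $\nu_k$ is a multiple of $[y]$ with $0\le y\le h$; negative $y$ is symmetric. The point $T_+y$ always lies in $I$, and $T_-y$ lies in $I$ exactly when $y<\rho h-1$. If $y>\rho h-1$, then $\nu_{k+1}$ is a single atom.

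If $y<\rho h-1$, then $\beta^2y<\beta$ and $\beta^2y+1<\beta(h-1)<h$. Up to nonzero constant factors,

$$\nu_{k+1}=[\beta y+\beta]-[\beta y-\beta],$$

$$\nu_{k+2}=[\beta^2y+1]+[\beta^2y-1],$$

$$\mu_{k+3}=[\beta^3y+2\beta]-[\beta^3y-2\beta].$$

In the second line, the omitted atoms $\beta^2y\pm\beta^3$ have modulus above $\beta^2>h$. In the third line, two atoms at $\beta^3y$ have cancelled.

The point $\beta^3y+2\beta$ lies outside $I$. The point $\beta^3y-2\beta$ is negative, and lies in $I$ exactly when $y>\rho^3(2\beta-h)$. Thus $\nu_{k+3}$ is a single atom or zero, and it is zero when

$$|y|<\min\{\rho h-1,\ \rho^3(2\beta-h)\}.$$

On a compact subinterval of $(\beta,\beta^2)$, the right side is at least some $\eta>0$. Start from $y=h$ and subdivide according to these cases, which are linear inequalities in $h$. This builds a tree of pieces on which $\nu_k$ is a single atom at $y(h)$.

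On each side, a piece has at most one child one step deeper and one child three steps deeper. Since $\rho+\rho^3<\rho+\rho^2=1$, Lemma 5 applies. Hence the limits for which no $\nu_k$ vanishes form a null set. □
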